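# GENERIC MORSE INEQUALITIES WITHOUT COMPACTNESS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be a $C^2$ function with closed sublevel sets on an open subset of a separable Hilbert space. Suppose that the Palais–Smale sequences of $f_u=f-\langle u,\cdot\rangle$ are bounded for every $u$ in an open set. We assume no compactness of these sequences and no Fredholm property of the Hessian. We prove that for generic $u$, and for every $k$, the following alternative holds near any compact interval of values: either $f_u$ has infinitely many nondegenerate critical points of index at most $k$, or its nondegenerate critical points satisfy the Morse inequalities up to degree $k$. In particular, a mountain pass level is generically a nondegenerate critical value or a limit of such values. The method also applies to geodesics. On any complete connected separable Riemannian Hilbert manifold, a given point is joined to a generic point by at least as many nondegenerate geodesics of index at most $k$ as the sum of the Betti numbers of the loop space up to degree $k$.

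**1. Nondegenerate critical points.** Let $V$ be a separable real Hilbert space, identified with its dual, and let $U\subset V$ be open. Let $f:U\to\mathbb R$ be a $C^2$ function whose sublevel sets $\{f\le t\}$ are closed in $V$. Equivalently, $f$ is lower semicontinuous when extended by $+\infty$. We consider the family

$$f_u(x)=f(x)-\langle u,x\rangle,\qquad u\in V.\tag{1.1}$$

Ekeland and Lebourg [9, Corollary 3.8] showed that a generic choice of $u$ can replace compactness in the minimization of $f_u$ over a closed bounded set. We shall show that it can do so at the other critical levels as well.

For a function $g$ we write $g^t=\{g<t\}$. Homology is singular, with coefficients in an arbitrary field. The *index* of a bounded self-adjoint operator is the supremum of the dimensions of the subspaces on which its quadratic form is negative definite.

**DEFINITION 1.1.** A point $x\in U$ is *nondegenerate* if $f''(x)$ is invertible, and its *index* is that of $f''(x)$. It is *$k$-regular* if there is $c>0$ such that $\langle f''(x)y,y\rangle\ge c\|y\|^2$ on some closed subspace of codimension at most $k$.

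The $k$-regular points form an open set. They are the points where $f''$ is Fredholm and the sum of its index and nullity is at most $k$. Every $x\in U$ is critical for exactly one $f_u$, namely for $u=f'(x)$, with critical value

$$\sigma(x)=f(x)-\langle f'(x),x\rangle .\tag{1.2}$$

For an open interval $I$, let $N_k(u,I)\in\mathbb N\cup\{\infty\}$ be the number of nondegenerate critical points of $f_u$ with index at most $k$ and value in $I$.

We fix an open set $P\subset V$ of parameters and assume throughout §§1 and 3:

(B) *For every $u\in P$, every sequence $(x_n)$ such that $f_u(x_n)$ is bounded and $f_u'(x_n)\to0$ is bounded.*

**THEOREM 1.2.** *Under assumption* (B), *there is a dense $G_\delta$ subset $T$ of $P$ with the following property. Let $u\in T$, $k\ge0$, $a<b$, and let $I$ be an open interval containing $[a,b]$. Put $\beta_j=\dim H_j(f_u^b,f_u^a)$. Let $M_j$ be the number of nondegenerate critical points of $f_u$ with index $j$ and value in $[a,b)$. Then*

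$$N_k(u,I)\ge\beta_0+\dots+\beta_k.\tag{1.3}$$

*If $N_k(u,I)$ is finite, then*

$$M_j\ge\beta_j\quad\text{for }0\le j\le k.\tag{1.4}$$

*If in addition none of the points counted by $N_k(u,I)$ has value $a$ or $b$, then*

$$\sum_{j=0}^k(-1)^{k-j}M_j\ \ge\ \sum_{j=0}^k(-1)^{k-j}\beta_j.\tag{1.5}$$

The proof is given in §3. In this section we construct $T$ and show that, when $N_k$ is finite, all $k$-regular points with nearby parameter lie on finitely many nondegenerate branches. In §2 we develop the tool that produces $k$-regular points from homology classes.

**PROPOSITION 1.3.** *Let $P'\subset P$ be open, let $I$ be an open interval, and let $O$ be the set of $k$-regular points $x$ with $f'(x)\in P'$ and $\sigma(x)\in I$. If the nondegenerate points form a relatively closed subset of $O$, then every point of $O$ is nondegenerate.*

**PROOF.** Otherwise the degenerate points of $O$ form a nonempty open set. Let $d\ge1$ be the least nullity of $f''$ on this set, and let $O_d$ be the subset where the nullity is $d$. Since nullity is upper semicontinuous, $O_d$ is open.

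Take $x\in O_d$, put $K=\ker f''(x)$, and use coordinates $(y,z)\in K^\perp\times K$ centered at $x$. The block $f_{yy}$ is invertible near $x$. Hence the equation $f_y(y,z)=q$ has a $C^1$ solution $y=Y(q,z)$ for $(q,z)$ in a product of balls around $(q_0,0)$, where $q_0=f_y(0,0)$. Put

$$\varphi(q,z)=f(Y(q,z),z)-\langle q,Y(q,z)\rangle .$$

Then $\varphi_q=-Y$ and $\varphi_z=f_z(Y,z)$. So $\varphi$ is $C^2$, and

$$\varphi_{zz}=f_{zz}-f_{zy}f_{yy}^{-1}f_{yz}.$$

The kernel of this operator on $K$ has the same dimension as $\ker f''$, namely $d=\dim K$. Thus $\varphi_{zz}=0$. It follows that $\varphi$ is affine in $z$, and so are $Y$ and $Y_q=f_{yy}^{-1}$.

Since $f_{yz}(0,0)=0$, we have $Y_z(q_0,0)=0$, and hence $Y(q_0,z)=0$. Consequently, for small $z\in K$,

$$f'(x+z)=f'(x),\qquad \ker f''(x+z)=K,\qquad z\mapsto\big(f''(x+z)|_{K^\perp}\big)^{-1}\text{ is affine}.\tag{1.6}$$

Now take $0\ne e\in K$ and put $x_t=x+te$. Let $[0,t_*)$ be the largest interval on which $x_t\in O_d$. Apply (1.6) at each $x_t$. On this interval $f'(x_t)$ and $\sigma(x_t)$ are constant, the kernel is $K$, and the inverse of $A_t=f''(x_t)|_{K^\perp}$ is affine in $t$.

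Suppose $t_*<\infty$. As $f(x_t)$ is affine in $t$ and the sublevel sets are closed, $x_{t_*}\in U$. The operators $A_t^{-1}$ stay bounded as $t\to t_*$, so $A_{t_*}$ is invertible and has the same index as $A_0$. Also $f''(x_{t_*})$ vanishes on $K$. Therefore $x_{t_*}\in O_d$, which is impossible because $O_d$ is open.

Hence $t_*=\infty$. The whole ray then consists of critical points of $f_{f'(x)}$ with the same value, contrary to (B). $\square$

**PROPOSITION 1.4.** *There is a dense $G_\delta$ subset $T$ of $P$ with the following property. Let $u\in T$, let $I$ have rational endpoints, and suppose $N=N_k(u,I)<\infty$. Then there are an open ball $P'$ around $u$ and continuous maps $x^1,\dots,x^N:P'\to U$ such that the $x^\ell(u)$ are the points counted by $N_k(u,I)$, and*

$$x\text{ is $k$-regular},\quad f'(x)\in P',\quad\sigma(x)\in I\quad\Longrightarrow\quad x=x^\ell(f'(x))\text{ for some }\ell.\tag{1.7}$$

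**PROOF.** By the inverse function theorem, $N_k(\cdot,I)$ is lower semicontinuous. Hence

$$\{N_k(\cdot,I)>m\}\cup\operatorname{int}\{N_k(\cdot,I)\le m\}\tag{1.8}$$

is open and dense in $P$. Let $T$ be the intersection of these sets over all integers $k,m\ge0$ and all $I$ with rational endpoints.

If $u\in T$ and $N_k(u,I)=N<\infty$, then $N_k(\cdot,I)=N$ near $u$. On a small ball $P'$, the $N$ local inverses $x^\ell$ of $f'$ therefore account for all the points counted. So the nondegenerate points of the set $O$ of Proposition 1.3 are those satisfying $x=x^\ell(f'(x))$ for some $\ell$. This condition is closed in $O$, and Proposition 1.3 gives (1.7). $\square$

The use of straight lines in Proposition 1.3 comes from the classical theory of developable hypersurfaces; see Hartman and Nirenberg [11].

**2. Minimax values depending on parameters.** We work in a slightly more general setting, which will also serve for geodesics. Fix an orthonormal basis of $V$. Let $V_n$ be the span of its first $n$ vectors, and $P_n$ the orthogonal projection onto $V_n$.

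Let $H$ be a Hilbert space and $(H_n)$ an increasing sequence of closed subspaces with dense union. Let $L:H\to V$ be a bounded linear map with $L(H_n)\subset V_n$. Let $X\subset H$ be open and $h\in C^2(X)$. Let $\Phi:X\to[0,+\infty]$ be continuous, and $C^2$ on $D=\{\Phi<\infty\}$. We assume that $L(D)$ is bounded.

We perturb $h$ into functions of the form

$$g(x)=h(x)+s_0\Phi(x)+S(Lx)-\langle v,Lx\rangle,\tag{2.1}$$

where $s_0\in[1,2]$, $S$ is a nonnegative continuous quadratic form on $V$, and $v\in V$. We assume that, for each $n$, the function $h$ is bounded below on $D\cap H_n$, and that the restrictions of the functions (2.1) to $D\cap H_n$ have the following properties.

(M1) Their sublevel sets $\{g\le t\}$ are closed in $H_n$, and they satisfy the Palais–Smale condition.

(M2) When $(s_0,S,v)$ ranges over a compact set, their critical points below any given level remain in a compact subset of $D$.

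(M3) For fixed $s_0,S$ and almost every $v\in V_n$, their critical points are nondegenerate and have distinct values.

We use two classical facts about a $C^2$ function $g$ satisfying (M1); see [6], [15]. If $[t,t']$ contains no critical value, then $H_*(g^{t'},g^t)=0$. If $g^{-1}[t,t']$ contains exactly one critical point, which is nondegenerate and has its value in $(t,t')$, then $\dim H_k(g^{t'},g^t)$ is $1$ when the index is $k$ and $0$ otherwise.

Let $A\subset Y$ be open subsets of $X$, and let $Z\subset A$ be a compact set contained in some $H_n$. Fix $k\ge0$ and $m\ge1$. For $1\le i\le m$, let $\mathcal K_i$ be the family of compact sets $K$ with $Z\subset K\subset Y$ such that $H_k(K,Z)\to H_k(Y,A)$ has rank at least $i$. We assume $\mathcal K_m\neq\emptyset$. For continuous $g:X\to(-\infty,+\infty]$, put

$$c_i(g)=\inf_{K\in\mathcal K_i}\max_Kg,\qquad c_i(g,n)=\inf_{K\in\mathcal K_i,\ K\subset H_n}\max_Kg.\tag{2.2}$$

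Write $C(g)$ and $C(g,n)$ for the sums of these numbers over $i$.

The orthogonal projections onto $H_n$ converge to the identity uniformly on compact sets. For large $n$ they fix $Z$, and on a given $K\in\mathcal K_i$ they are linearly homotopic to the identity inside $Y$. The projection of $K$ then belongs to $\mathcal K_i$. Hence

$$c_i(g,n)\downarrow c_i(g)\quad\text{as }n\to\infty.\tag{2.3}$$

**PROPOSITION 2.1.** *Let $0<\epsilon\le1$. Assume that*

$$\sup_Zh<c_1(h),\qquad h^\lambda\subset Y\ \text{ for some }\lambda>c_m(h)+\epsilon.\tag{2.4}$$

*Assume also that there are sets $K_i\in\mathcal K_i$, contained in some $H_{n_0}$, such that*

$$\Phi=0\text{ on each }K_i,\qquad\sum_{i=1}^m\big(\max_{K_i}h-c_i(h)\big)\le\epsilon/4.\tag{2.5}$$

*Then there are integers $n_\nu\to\infty$ and functions $g_\nu$ of the form* (2.1), *whose parameters $(s_{0,\nu},S_\nu,v_\nu)$ converge in norm to some $(s_0,S,0)$, with the following properties.*

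(a) $0\le S_\nu''\le\epsilon$.

(b) *The restriction of $g_\nu$ to $D\cap H_{n_\nu}$ has $m$ distinct nondegenerate critical points $x_{\nu,1},\dots,x_{\nu,m}$ of index $k$, and*

$$c_1(h)-o(1)\le g_\nu(x_{\nu,i})\le c_m(h)+\epsilon,\qquad\Phi(x_{\nu,i})\le\epsilon,\qquad S_\nu(Lx_{\nu,i})\le\epsilon.\tag{2.6}$$

(c) *For each $i$, the sequence $Lx_{\nu,i}$ converges in $V$.*

(d) *If $x_{\nu,i}$ converges to a point of $D$, that point is critical for $h+s_0\Phi+S\circ L$, with index at most $k$.*

**PROOF.** Put $\delta_0=1$ and $\delta_j=2^{-j-1}\epsilon$ for $j\ge1$. Let $s_0$ range over $[1,2]$ and $s_j$ over $[0,\delta_j]$. Denote by $\mathbb E$ the average over these parameters with respect to normalized Lebesgue measure.

We choose $n_0<n_1<n_2<\cdots$ inductively. Put

$$\psi_0=\Phi,\qquad\psi_j(x)=\|Lx-P_{n_j}Lx\|^2\quad(j\ge1),\qquad h_j=h+\sum_{l<j}s_l\psi_l.$$

The function $h_j$ depends only on $n_1,\dots,n_{j-1}$. All the $\psi_l$ are nonnegative and vanish on the sets $K_i$. So for $n\ge n_0$,

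$$C(h)\le C(h_j)\le C(h_j,n)\le C(h)+\epsilon/4.\tag{2.7}$$

These quantities are upper semicontinuous in the parameters, hence measurable. By (2.3) and bounded convergence, we can choose $n_j$ so that

$$\mathbb E\big[C(h_j,n_j)-C(h_j)\big]\le\tfrac14\,8^{-j}\delta_j\epsilon.\tag{2.8}$$

For $l\ge j\ge1$, the function $\psi_l$ vanishes on $H_{n_j}$. Hence

$$C(h_j)\le C(h_\nu,n_\nu)\le C(h_j,n_j)\qquad(1\le j<\nu).\tag{2.9}$$

Neither bound in (2.9) depends on $s_j$. Thus (2.8) controls the mean oscillation of $C(h_\nu,n_\nu)$ in the variable $s_j$. For $j=0$ the same estimate follows from (2.7).

Fix $\nu$, write $s=(s_0,\dots,s_{\nu-1})$, and let $g_s$ be the restriction of $h_\nu-\langle v,L\cdot\rangle$ to $D\cap H_{n_\nu}$. By (M2), the pairs $(s,v)$ for which the conclusion of (M3) fails form a Borel set. By Fubini's theorem we can choose $v\in V_{n_\nu}$, as small as we like, so that this conclusion holds for almost every $s$. Put $\tau=\sup_D|\langle v,L\cdot\rangle|$, and let $\gamma_i(s)$ be the $i$-th value in (2.2) for $g_s$ on $H_{n_\nu}$. Then

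$$c_1(h)-\tau\le\gamma_i(s)\le c_m(h)+\epsilon/4+\tau.\tag{2.10}$$

If $\tau$ is small, (2.4) gives $Z\subset g_s^t\subset Y$ for all $t$ near the interval in (2.10). So $\gamma_i(s)$ is the level at which the rank of

$$H_k(g_s^t,Z)\to H_k(Y,A)$$

first reaches $i$. By the exact sequence of a triple, this rank increases between $t$ and $t'$ by at most $\dim H_k(g_s^{t'},g_s^t)$. Therefore $\gamma_i(s)$ is always a critical value of $g_s$. For almost every $s$, the numbers $\gamma_1(s),\dots,\gamma_m(s)$ are the values of distinct nondegenerate critical points $x_1(s),\dots,x_m(s)$ of index $k$.

Each $\gamma_i$ is nondecreasing in each variable. It is also continuous, since the $\psi_j$ are bounded on the sublevel sets of $g_s$, uniformly in $s$. Let $s$ be one of the good parameters just described, and let $s'\to s$. By (M2), the critical points of $g_{s'}$ at level $\gamma_i(s')$ tend to $x_i(s)$. They therefore lie on the branch through $x_i(s)$ given by the implicit function theorem. Differentiating the critical value along this branch gives

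$$\frac{\partial\gamma_i}{\partial s_j}(s)=\psi_j(x_i(s)).\tag{2.11}$$

Integrate in $s_j$ and use (2.7)–(2.9). We obtain

$$\mathbb E\sum_{i=1}^m\psi_j(x_i(s))\le\tfrac14\,8^{-j}\epsilon+\frac{2m\tau}{\delta_j}\qquad(0\le j<\nu).$$

Multiply by $2^j$ and sum over $j$. If $v$ was chosen small enough, with $\|v\|\le1/\nu$, the total is less than $\epsilon$. So there is a good parameter $s$ for which

$$\psi_j(x_i(s))\le2^{-j}\epsilon\qquad\text{for all }i\text{ and all }j<\nu.\tag{2.12}$$

This also holds for $j\ge\nu$, where the left side is zero. Define $g_\nu$ and $x_{\nu,i}$ by this choice of $s$ and $v$. Statements (a) and (b) follow from (2.10), (2.12) and $\sum_{j\ge1}2\delta_j=\epsilon$.

The vectors $Lx_{\nu,i}$ are bounded. By (2.12), for each $j$ they lie within $(2^{-j}\epsilon)^{1/2}$ of the finite-dimensional space $V_{n_j}$. Hence they form a relatively compact set. Passing to a diagonal subsequence gives (c) and the convergence of the parameters.

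Finally, (d) follows from the density of $\bigcup H_n$. The derivative at the limit vanishes on every $H_n$. If the Hessian there had a negative definite subspace of dimension $k+1$, it would have one inside some $H_n$. The Hessian of $g_\nu$ at $x_{\nu,i}$ would then be negative definite on that subspace for large $\nu$, contrary to (b). $\square$

The next lemma prevents the points $x_{\nu,i}$ from merging at a nondegenerate limit.

**LEMMA 2.2.** *Let $\Lambda$ be an invertible self-adjoint operator on $H$ of finite index $\mu$. There are $\kappa>0$ and $n_*$ with the following property. If $n\ge n_*$ and $g$ is $C^2$ on a convex open set $N$ where $\|g''-\Lambda\|\le\kappa$, then $g|_{N\cap H_n}$ has at most one critical point, and that point has index $\mu$.*

**PROOF.** Let $\Lambda_n$ be the compression of $\Lambda$ to $H_n$. It has index $\mu$ for large $n$, by density. We claim that its inverse exists and is uniformly bounded for large $n$.

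If not, there are unit vectors $y_n\in H_n$, along a subsequence, with $\Lambda_ny_n\to0$. Every weak limit lies in $\ker\Lambda$, so $y_n\rightharpoonup0$. As $\Lambda-|\Lambda|$ has finite rank, $\liminf\langle\Lambda y_n,y_n\rangle>0$, a contradiction.

Take $\kappa<\frac12\inf_{n\ge n_*}\|\Lambda_n^{-1}\|^{-1}$. Then the gradient of $g|_{N\cap H_n}$ is injective, and its Hessian has the index of $\Lambda_n$. $\square$

Differentiating a monotone minimax value to obtain a bound is Struwe's idea [19]. The series of quadratic perturbations is modeled on that of Borwein and Preiss [5]. Here the two are combined, with infinitely many parameters, to obtain compactness.

**3. Application to linear perturbations.** We return to the setting of §1.

**PROOF OF THEOREM 1.2.** Let $T$ be the set given by Proposition 1.4, and let $u\in T$. Replacing $f$ by $f_u$, we may suppose $u=0$; this does not change $\sigma$. If $N_k(0,I)=\infty$ there is nothing to prove. So assume it is finite, and shrink $I$ to have rational endpoints. Let $P'$ and $x^\ell(\cdot)$ be as in Proposition 1.4, and write $\bar x^\ell=x^\ell(0)$.

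We first prove $M_k\ge\beta_k$. The same argument in lower degrees then gives (1.4), and hence (1.3).

Let $m$ be an integer with $1\le m\le\beta_k$. Take $H=V$, $H_n=V_n$, $L$ the identity, $X=U$, $Y=f^b$ and $A=f^a$. There is a compact pair $(K,Z)\subset(Y,A)$ such that $H_k(K,Z)\to H_k(Y,A)$ has rank at least $m$. After a projection, we may suppose that it lies in some $V_n$. Choose $\eta>0$ such that

$$\max_Kf<b-3\eta,\qquad\sup_Zf<a-3\eta,\qquad[a-3\eta,b]\subset I,$$

and such that no $f(\bar x^\ell)$ lies in $[a-3\eta,a)$. By (B), there are $\delta>0$ and $R>0$ with

$$a-3\eta\le f(x)\le b,\quad\|f'(x)\|\le\delta\quad\Longrightarrow\quad\|x\|<R.\tag{3.1}$$

We also take $R>\|\bar x^\ell\|+1$ for every $\ell$.

Let $\theta\ge0$ be a bounded $C^2$ function on $V$, with bounded gradient, equal to $\|x\|^2$ for $\|x\|\le R$. For $0<\epsilon<\min(1,\eta/4)$ with $\epsilon\sup\theta\le\eta$, put

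$$h=f-\epsilon\theta.\tag{3.2}$$

A compact set on which $h<a-\eta$ lies in $A$, so it cannot belong to $\mathcal K_1$. Hence

$$a-\eta\le c_1(h)\le c_m(h)<b-3\eta,$$

and (2.4) holds with $\lambda=b-\eta$.

By (2.3), choose sets $K_i\in\mathcal K_i$ in some $V_{n_0}$ satisfying the inequality in (2.5). Let $R_1\ge R$ be the radius of a ball around the origin that contains them. Put

$$\Phi(x)=\phi(\|x\|-R_1),\qquad\phi(t)=\frac{(t_+)^3}{1-t}\ \ (t<1),\qquad\phi(t)=+\infty\ \ (t\ge1).$$

Then (2.5) holds. On $V_n$, the functions (2.1) have compact sublevel sets in $D$, uniformly for parameters in a compact set. This gives (M1) and (M2).

The nondegeneracy in (M3) follows from Sard's theorem, applied to the gradient, which is a $C^1$ map between spaces of the same finite dimension. Along two local branches $x(v)\ne\tilde x(v)$ of critical points, the difference of the critical values has gradient $\tilde x(v)-x(v)\neq0$. It therefore vanishes only on a null set. Countably many pairs of branches suffice, so (M3) holds.

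Apply Proposition 2.1. Since $L$ is the identity, $x_{\nu,i}$ converges to some point $x_i$. By (2.6) and the closedness of the sublevel sets, $x_i\in D$ and

$$a-2\eta\le f(x_i)\le b-\eta.\tag{3.3}$$

By (d),

$$f'(x_i)=\epsilon\theta'(x_i)-s_0\Phi'(x_i)-S'(x_i).$$

We have $\|S'(x_i)\|^2\le2\|S''\|S(x_i)\le2\epsilon^2$. The bound $\Phi(x_i)\le\epsilon$ forces $\Phi'(x_i)\to0$ as $\epsilon\to0$, uniformly in $R_1$. Thus $f'(x_i)\to0$ as $\epsilon\to0$.

For small $\epsilon$, (3.1) now gives $\|x_i\|<R$. Near $x_i$, the function $g=h+s_0\Phi+S$ is therefore equal to $f-\epsilon\|\cdot\|^2+S$, and

$$f''(x_i)=g''(x_i)+2\epsilon-S''\ \ge\ g''(x_i)+\epsilon.\tag{3.4}$$

By (d), $g''(x_i)$ is nonnegative on a closed subspace of codimension at most $k$. So $x_i$ is $k$-regular. For small $\epsilon$ we also have $f'(x_i)\in P'$ and $\sigma(x_i)\in I$. By (1.7), $x_i=x^\ell(f'(x_i))$ for some $\ell=\ell(i)$. Hence $x_i$ is arbitrarily close to one of the points $\bar x^\ell$ when $\epsilon$ is small.

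For each $\ell$, apply Lemma 2.2 with $\Lambda=f''(\bar x^\ell)$. Fix a ball $N_\ell$ of radius less than $1$ around $\bar x^\ell$ on which $\|f''-\Lambda\|\le\kappa/2$ and $|f-f(\bar x^\ell)|<\eta$. These choices do not depend on $\epsilon$. For small $\epsilon$ and large $\nu$, we have $x_{\nu,i}\in N_{\ell(i)}$, and $\|g_\nu''-\Lambda\|\le\kappa$ on that ball.

The lemma shows that the labels $\ell(i)$ are distinct and that each $\bar x^{\ell(i)}$ has index $k$. By (3.3) and the choice of $\eta$, their values lie in $[a,b)$. Thus $M_k\ge m$, as required.

It remains to prove (1.5). Let $t\in(a,b)$ be the value of some of the points $\bar x^\ell$. We claim that, for small $\rho>0$ and $j\le k$, the dimension of $H_j(f^{t+\rho},f^{t-\rho})$ equals the number of points $\bar x^\ell$ with index $j$ and value $t$. By (1.4) it is at most this number.

For the reverse inequality, consider each such point. Let $E_\ell^-$ and $E_\ell^+$ be the negative and positive spectral subspaces of its Hessian. Let $B_\ell^\pm$ be the closed discs of radius $r$ centered at $\bar x^\ell$ in $\bar x^\ell+E^\pm_\ell$. Take $r$ so small that the closed balls of radius $r$ around the points $\bar x^\ell$ are disjoint and contained in $U$. By Taylor's formula, if $r$ and then $\rho$ are small,

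$$f\le t\text{ on }B_\ell^-,\quad f<t-\rho\text{ on }\partial B_\ell^-,\qquad f\ge t\text{ on }B_\ell^+,\quad f>t+\rho\text{ on }\partial B_\ell^+ .$$

Excision to the open ball of radius $r$, followed by projection on $E_\ell^-$, gives a linear map

$$H_j(f^{t+\rho},f^{t-\rho})\to H_j(f^{t+\rho},f^{t+\rho}\setminus B_\ell^+)\to H_j(E_\ell^-,E_\ell^-\setminus\{0\}).$$

It sends the class of $B_\ell^-$ to a generator and the classes of the other discs to zero. These classes are therefore independent, which proves the claim.

In the layers between these thin ones, the homology vanishes up to degree $k$, by (1.4). The sum $\sum_{j\le k}(-1)^{k-j}\dim H_j$ is subadditive on triples, by the exact sequence. Summing over all the layers gives (1.5). $\square$

**COROLLARY 3.1.** *Assume that $f$ is bounded below and that $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$ in $U$. For $u$ in a dense $G_\delta$ subset of $V$, the total numbers $M_j$ of nondegenerate critical points of $f_u$ of index $j$ satisfy, for every $k$,*

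$$M_0+\dots+M_k\ \ge\ \dim H_0(U)+\dots+\dim H_k(U).$$

*If the left side is finite, then* (1.4) *and* (1.5) *hold with $\beta_j=\dim H_j(U)$.*

**PROOF.** Every $f_u$ is bounded below and has bounded sublevel sets, so (B) holds with $P=V$. Suppose that the left side is finite. Take $a<\inf f_u$, and take $b$ above the values of all the points counted. By (1.4), $H_j(f_u^{b'},f_u^b)=0$ for $j\le k$ and $b'>b$. Hence $H_j(U,f_u^b)=0$ for $j\le k$. The conclusion follows from Theorem 1.2 and the exact sequence of the pair $(U,f_u^b)$. $\square$

The exceptional parameters cannot be dispensed with. On $V=L^2(0,1)$, the function

$$f(x)=(\|x\|^2-1)^2+\int_0^1t\,x(t)^2\,dt$$

satisfies the assumptions of Corollary 3.1. Its only critical point is the origin, which has infinite index.

**COROLLARY 3.2.** *Assume* (B), *and let $u\in T$. Suppose that $H_k(f_u^{c+\rho},f_u^{c-\rho})\ne0$ for arbitrarily small $\rho>0$. Then either $f_u$ has a nondegenerate critical point of index $k$ at level $c$, or it has infinitely many distinct nondegenerate critical points of index at most $k$ whose values tend to $c$.*

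**PROOF.** If the second alternative fails, $N_k(u,I)$ is finite for some open interval $I\ni c$. Apply (1.4) to $[c-\rho,c+\rho]$ and let $\rho\to0$. $\square$

**EXAMPLE 1.** *Mountain passes.* Let $c$ be the infimum of $\max f_u$ over the paths in $U$ joining $x_0$ to $x_1$. Suppose that $c$ is finite and exceeds both $f_u(x_0)$ and $f_u(x_1)$. For small $\rho$, these two points are joined in $f_u^{c+\rho}$ but not in $f_u^{c-\rho}$. So Corollary 3.2 applies with $k=1$.

**EXAMPLE 2.** *Saddle geometry.* Let $U=V=V^-\oplus V^+$, with $V^+$ closed and $\dim V^-=k<\infty$. Assume (B). Assume also that, for every $u\in P$, the function $f_u$ is bounded below on $V^+$ and tends to $-\infty$ at infinity on $V^-$.

Take $a<\inf_{V^+}f_u$. A large disc in $V^-$ is nonzero in $H_k(V,V\setminus V^+)$, hence in $H_k(f_u^b,f_u^a)$ for large $b$. By (1.3) and the inverse function theorem, *the equation $f'(x)=u$ has a nondegenerate solution for all $u$ in a dense open subset of $P$.*

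We now compare these results with earlier work. Generic existence of minima is due to Ekeland and Lebourg [9] and, in spaces with the Radon–Nikodým property, to Stegall [18]. Those theorems need no smoothness and are not contained in ours. The concave term in (3.2) is borrowed from the farthest point problems of [9, §3]. Its role here is to turn an index bound into the Fredholm property, through (3.4).

The Morse theory of Palais [15] assumes the Palais–Smale condition. The perturbation method of Marino and Prodi [14] assumes both that condition and a Fredholm Hessian. Smale's theorem [17] makes the critical points generically nondegenerate when $f'$ is Fredholm, but does not produce any. Without a Fredholm assumption, Sard's theorem fails [12]. Bahri [2] obtained infinitely many solutions for generic forcing terms in a class of subcritical elliptic equations.

The closest general result known to us is that of Fang and Ghoussoub [10]. Under a uniform continuity assumption on the Hessian, they construct Palais–Smale sequences with approximate index bounds. Each term $x_n$ of such a sequence is critical for the parameter $f'(x_n)$, but this alone gives neither a residual set of parameters, nor nondegeneracy, nor multiplicity.

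**REMARK 3.3.** In the second alternative of Corollary 3.2, we do not assert that the level $c$ is attained. Nor do we know whether $M_k\ge\beta_k$ holds generically when there are infinitely many nondegenerate critical points of lower index.

**4. Application to geodesics.** Let $\mathcal M$ be a connected separable smooth manifold modeled on infinite-dimensional Hilbert space. Give it a smooth Riemannian metric that induces the topology of each tangent space, and assume that it is complete as a metric space. No bound on the curvature is assumed.

Geodesics are parametrized on $[0,1]$. Their index and nondegeneracy refer to the Hessian of the energy on $H^1$ variations vanishing at both ends. Fix $o\in\mathcal M$. Let $M_j(y)$ be the number of nondegenerate geodesics of index $j$ from $o$ to $y$, and let $\beta_j$ be the $j$-th Betti number of the based loop space of $\mathcal M$.

**THEOREM 4.1.** *There is a dense $G_\delta$ subset $T$ of $\mathcal M$ such that, for every $y\in T$ and every $k$,*

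$$M_0(y)+\dots+M_k(y)\ \ge\ \beta_0+\dots+\beta_k.\tag{4.1}$$

*If the left side is finite, then $M_j(y)\ge\beta_j$ for each $j\le k$.*

Only the endpoint is perturbed here, so this is not a special case of Theorem 1.2. The role of Proposition 1.3 is played by the following form of Jacobi's classical argument. See [3] for a general study of conjugate points in infinite dimension.

**LEMMA 4.2.** *If a geodesic has index at most $k$, its restriction to $[0,\tau]$ is degenerate for at most $k$ values of $\tau\in(0,1)$.*

**PROOF.** In a parallel frame, the index form is

$$Q(\xi,\zeta)=\int_0^1\big(\langle\xi',\zeta'\rangle-\langle R(t)\xi,\zeta\rangle\big)\,dt,$$

with $R$ continuous and self-adjoint. Suppose that $\tau_1<\dots<\tau_{k+1}$ are degenerate instants. For each $i$, choose a sequence of unit vectors $\xi_i\in H_0^1(0,\tau_i)$ such that $Q(\xi_i,\cdot)\to0$ in the dual of that space. We suppress the sequence index, and extend $\xi_i$ by zero.

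Since $\xi_i''+R\xi_i\to0$ in $H^{-1}(0,\tau_i)$, Gronwall's lemma gives Jacobi fields $J_i$ with $J_i(0)=0$ and $\|\xi_i-J_i\|_{H^1(0,\tau_i)}\to0$. In particular $J_i(\tau_i)\to0$. The norm of a Jacobi field is equivalent to that of its Cauchy data at $\tau_i$, so we may rescale to have $\|J_i'(\tau_i)\|=1$. Integration by parts gives

$$Q(\xi_i,\zeta)=\langle J_i'(\tau_i),\zeta(\tau_i)\rangle+o(1)\|\zeta\|\qquad(\zeta\in H_0^1(0,1)).$$

Put $\zeta_i=\chi_iJ_i'(\tau_i)$, where the $\chi_i$ are fixed scalar functions in $C_c^\infty(0,1)$ with $\chi_i(\tau_j)=\delta_{ij}$. Then $Q(\xi_i,\zeta_j)\to\delta_{ij}$. Also $Q(\xi_i,\xi_j)\to0$, since $\xi_j(\tau_i)=0$ for $j\le i$ and $Q$ is symmetric. Hence

$$Q(\xi_i-\rho\zeta_i,\ \xi_j-\rho\zeta_j)=-2\rho\,\delta_{ij}+O(\rho^2)+o(1).$$

For small fixed $\rho>0$ this matrix is eventually negative definite. The index is then at least $k+1$, a contradiction. $\square$

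**PROOF OF THEOREM 4.1.** By the theorem of Eells and Elworthy [7], every separable metrizable smooth infinite-dimensional Hilbert manifold is diffeomorphic to an open subset of Hilbert space. So we may take $\mathcal M=U\subset V$, with $o=0$ and metric $\langle G(x)\cdot,\cdot\rangle$.

Let $H$ be the space of $H^1$ paths in $V$ starting at $0$, and $H_n$ the subspace of paths in $V_n$. Put $L\gamma=\gamma(1)$. On the open set of paths in $U$, the energy

$$E(\gamma)=\frac12\int_0^1\langle G(\gamma)\gamma',\gamma'\rangle\,dt$$

is smooth.

By the implicit function theorem, each function $N_k=M_0+\dots+M_k$ is lower semicontinuous on $U$. Define $T$ from these functions as in (1.8). It suffices to prove that $M_k(\bar y)\ge\beta_k$ whenever $\bar y\in T$ and $N=N_k(\bar y)<\infty$.

In that case there is an open ball $B$ with center $\bar y$ and radius $r$, with closure in $U$, over which the nondegenerate geodesics of index at most $k$ form exactly $N$ smooth branches $y\mapsto\gamma_y^\ell$. We may suppose that the index is constant on each branch, and that the functions $e_\ell(y)=E(\gamma_y^\ell)$ have bounded second derivatives on $B$. We claim that

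$$\text{every geodesic from $0$ to a point of $B$, of index at most $k$, lies on one of the branches.}\tag{4.2}$$

Indeed, let $\gamma$ be such a geodesic. For $\tau<1$ near $1$, the geodesic $t\mapsto\gamma(\tau t)$ ends in $B$, has index at most $k$, and is nondegenerate by Lemma 4.2. So it lies on a branch. Letting $\tau\to1$ along a sequence for which the branch is fixed gives (4.2).

Put

$$w(y)=\frac{\alpha}{r^2-\|y-\bar y\|^2}\qquad(y\in B),$$

with $\alpha>0$ so large that $(e_\ell+w)''\ge1$ on $B$ for every $\ell$. Let $X=Y$ be the set of paths in $U$ that start at $0$ and end in $B$. Put

$$h=E+w\circ L,\qquad\Phi=0,\qquad A=Z=\emptyset,\qquad\epsilon=1.$$

Since $B$ is convex, $X$ has the homology of the based loop space. Fix an integer $m$ with $1\le m\le\beta_k$. Then $\mathcal K_m\ne\emptyset$ and (2.4) holds, and (2.5) follows from (2.3).

We check (M1)–(M3). The closed submanifold $U\cap V_n$ is complete and finite-dimensional. The paths in a sublevel set of a function (2.1) on $X\cap H_n$ therefore stay in a compact part of $U\cap V_n$, and end in a compact part of $B$. Thus (M1) is the classical Palais–Smale property of the energy [15]. The critical points are the geodesics of $U\cap V_n$ satisfying

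$$P_n\big[G(y)\gamma'(1)+w'(y)+S'(y)\big]=P_nv,\qquad y=\gamma(1).\tag{4.3}$$

Their initial velocities are bounded below any given level, which gives (M2).

The left side of (4.3) is a smooth function of $\gamma'(0)\in V_n$ with values in $V_n$. Its derivative is singular exactly when the critical point is degenerate. Moreover, by (4.3), distinct critical points for the same $v$ have distinct endpoints. Since the gradient of a critical value with respect to $v$ is $-\gamma(1)$, (M3) follows as in §3.

Proposition 2.1 gives paths $\gamma_{\nu,i}$ whose endpoints converge to points $y_i$. These lie in $B$, because $w(\gamma_{\nu,i}(1))$ is bounded. We show that the paths themselves converge.

Put $\Gamma_n(x)=(P_nG(x)|_{V_n})^{-1}P_n$. As $G(x)$ is positive and invertible, these operators are locally bounded and locally Lipschitz in $x$, uniformly in $n$. They converge strongly to $G(x)^{-1}$. By (4.3), the final velocities $\gamma_{\nu,i}'(1)$ converge. By completeness, the geodesic $\gamma_i$ of $U$ with the limiting final position and velocity is defined on all of $[0,1]$.

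The geodesic equation on $U\cap V_n$ is

$$\gamma''=\Gamma_n(\gamma)F(\gamma,\gamma'),\qquad F(x,\xi)=\tfrac12\nabla_x\langle G(x)\xi,\xi\rangle-(DG(x)\xi)\xi.$$

The equation on $U$ is the same with $G^{-1}$ in place of $\Gamma_n$. The right sides are uniformly locally Lipschitz near the compact curve $(\gamma_i,\gamma_i')$, and they converge uniformly on it. Gronwall's lemma gives $\gamma_{\nu,i}\to\gamma_i$ in $C^1$. In particular $\gamma_i(0)=0$.

By (d), $\gamma_i$ is a critical point of $g=E+(w+S)\circ L$ of index at most $k$. Its index with fixed endpoints is then also at most $k$. By (4.2), $\gamma_i=\gamma^\ell_{y_i}$ for some $\ell$. The point $y_i$ is critical for the strongly convex function $e_\ell+w+S$, so each branch contains at most one such limit.

Since $\gamma_i$ is a nondegenerate geodesic, $H$ is the direct sum of $\ker L$ and the tangent space to its branch. These summands are orthogonal for $g''(\gamma_i)$. On the first, this form is the index form. On the second, it is $(e_\ell+w+S)''(y_i)\ge1$. Thus $g''(\gamma_i)$ is invertible, and its index is that of the branch.

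Lemma 2.2 now shows that $\gamma_1,\dots,\gamma_m$ are distinct and have index $k$. They lie on $m$ different branches, so $M_k(\bar y)\ge m$. $\square$

**COROLLARY 4.3.** *If $\mathcal M$ is moreover homotopy equivalent to a closed manifold of positive finite dimension, then $o$ is joined to a generic point by infinitely many nondegenerate geodesics.*

**PROOF.** If the fundamental group is infinite, then $\beta_0=\infty$. Otherwise the universal cover is homotopy equivalent to a closed simply connected manifold of dimension at least two. By Serre's theorem [16], the loop space of such a manifold has nonzero homology in infinitely many degrees. Apply (4.1). $\square$

We end with the history of this application. Atkin [1] constructed a complete connected Hilbert manifold containing two points joined by no geodesic, so Theorem 4.1 cannot hold for every endpoint. Ekeland [8] proved that a generic endpoint is reached by a unique minimizing geodesic. Maier [13] studies the existence of minimizing geodesics after a conformal change of the metric, and [4] surveys the general theory. Theorem 4.1 keeps the metric fixed and concerns geodesics of every finite index. We know of no earlier result of this kind for arbitrary complete metrics.
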